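# Optimal entry-wise recovery from heavy-tailed measurements via permuted median-of-means

Claude

*Autonomous unpublished manuscript*

***Abstract*—The basic step of greedy sparse recovery estimates all entries of a signal $x\in\mathbb R^n$, $\|x\|_2\le1$, from $m\ll n$ measurements $y=Ax$. For heavy-tailed $A$, Fuchs, Krahmer, and Kueng perform this step with a median-of-means estimator. They observed empirically that taking the median over several random orderings of the measurements improves it. We ask how much $R$ orderings gain, and how close they come to the best possible method.**

**We prove that $R$ orderings reduce the variance factor in the sub-Gaussian tail from $\pi/2$ to exactly $v_R=1+\frac{\pi/2-1}{\lfloor R/2\rfloor+1}$. For iid. centered entries of finite variance, a greedy algorithm built on this estimator achieves, with probability $1-\eta$, an $l_\infty$-error asymptotically arbitrarily close to $\sqrt{v_R}\,\gamma_*$, where**

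$$\gamma_*=\frac{\sqrt{\log(n/\eta)}+\sqrt{\log(m/\eta)}}{\sqrt{2m}}.$$

**Conversely, no distribution of $A$ and no decoder can improve on $\gamma_*$ by a constant factor. This determines the optimal error, including its constant, throughout the range $\log(n/\eta)\ll m\ll n$.**

## I. Introduction

Greedy methods in compressed sensing alternate between estimating the entries of a residual and thresholding the estimate. Their number of measurements is governed by the $l_\infty$-accuracy of that estimate.

We consider real measurements

$$y_j=\langle a^{(j)},x\rangle,\qquad j\in[m],$$

of a fixed signal with $\|x\|_2\le1$. If the rows $a^{(j)}$ of $A$ have iid. centered entries of variance one, the vectors $X^{(j)}=a^{(j)}y_j$ have mean $x$. In [1], their entry-wise median-of-means is shown to have $l_\infty$-error at most $2e\sigma\sqrt{\log(2n/\eta)/m}$ with probability $1-\eta$, where $\sigma^2$ bounds the fourth moment of the entries. The authors also report that the median of 20 such estimates, computed from randomly permuted measurements, performs clearly better. They do not analyze this variant.

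For scalar samples of variance one, the median-of-means has deviations $\sqrt{(\pi+o(1))t/m}$ at confidence level $e^{-t}$. Minsker [2], [3] reduced $\pi$ to the optimal value $2$ by taking the median over all subsets in a U-statistic of growing order. Estimators of other types attain this value as well [4], [5]. Gasparin and Ramdas [6] studied the median over repeated random splittings and showed that it retains the constant $\pi$. This does not show any gain from permuting.

For the recovery problem, let $\gamma_{\rm opt}(m,n,\eta)$ be the infimum of all $\gamma$ for which some random $m\times n$ matrix and some measurable, possibly randomized decoder $\hat x=\hat x(A,Ax)$ satisfy

$$P(\|\hat x-x\|_\infty>\gamma)\le\eta\qquad\text{for every }\|x\|_2\le1 .$$

This is the point query problem of linear sketching, and also the non-adaptive Monte Carlo approximation of $l_2^n\hookrightarrow l_\infty^n$. Gaussian matrices [7] and CountSketch [8] achieve the order $\sqrt{\log(n/\eta)/m}$. Lower bounds up to constants, for versions of this problem, appear in [9], [10].

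We are not aware of an earlier determination of either the constant for finitely many permutations or the constant in $\gamma_{\rm opt}$. The first is found in Section II. Sections III and IV find the second, in the regime

$$n\to\infty,\qquad 0<\eta\le\tfrac12,\qquad \log(n/\eta)=o(m),\qquad m=o(n).\tag{1}$$

## II. Permuted Median-of-Means

Let $X^{(1)},\dots,X^{(m)}$ be iid. copies of a real random variable $X$, with $m=JK$. Independent uniform permutations yield $R$ partitions $\{B_{r,1},\dots,B_{r,K}\}$ of $[m]$ into blocks of size $J$. Define

$$S_{r,k}=\frac1{\sqrt J}\sum_{j\in B_{r,k}}X^{(j)},\qquad \hat\mu^{(r)}=\frac{\operatorname{median}_kS_{r,k}}{\sqrt J},\qquad \hat\mu_R=\operatorname{median}_r\hat\mu^{(r)} .$$

The median of an even number of values is the midpoint of the two central ones.

Since we will meet variables of infinite variance, we only assume that block sums are nearly normal. Let $g$ be standard normal with distribution function $\Phi$. Denote by $\ell=\ell(X,J)$ the smallest number $\ell\ge J^{-1/2}$ such that

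$$\big|E f(X/\sqrt J)-Ef(g/\sqrt J)\big|\le \ell/J\quad\text{whenever }\max_{0\le i\le3}\|f^{(i)}\|_\infty\le1,\tag{2}$$

$$\sup_u|P(S_{1,1}\le u)-\Phi(u)|\le\ell.\tag{3}$$

If $X$ is centered with variance one, then

$$\ell\le J^{-1/2}+5\,E\min\{X^2,|X|^3/\sqrt J\}.\tag{4}$$

Indeed, (2) follows from Taylor's formula, and the left side of (3) is at most $4.1$ times the expectation in (4) by the Berry–Esseen bound in [11].

Only one property of the permutations is needed. For $r\ne q$, let $N^{rq}$ be the $K\times K$ matrix with entries $|B_{r,k}\cap B_{q,k'}|/J$. A bar denotes the average of the entries of a vector.

**Lemma 1.** *With probability at least $1-R^2e^{-6K}$,*

$$\Big|\frac1Ku^TN^{rq}w-\bar u\bar w\Big|\le\frac2{\sqrt J}\qquad\text{for all }r\ne q\text{ and }u,w\in[0,1]^K.\tag{5}$$

*Proof.* By bilinearity, it suffices to consider $u,w\in\{0,1\}^K$. These vectors describe unions of blocks $U,W\subseteq[m]$, and $u^TN^{rq}w/K=|U\cap W|/m$. The variable $|U\cap W|$ is hypergeometric with mean $m\bar u\bar w$. By Hoeffding's inequality for sampling without replacement [12], the bound fails with probability at most $2e^{-8m/J}=2e^{-8K}$. There are $4^K\binom R2$ cases. □

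We use two facts about the large deviation principle (LDP) with speed $t\to\infty$ [13, Theorems 2.3.6 and 4.2.13]. Call events *negligible* if $t^{-1}\log P\to-\infty$.

- If $t^{-1}\log Ee^{t\langle\theta,T\rangle}\to\frac12\theta^T\Sigma\theta$ for all $\theta\in\mathbb R^R$, with $\Sigma$ positive definite, then $T$ satisfies the LDP with rate $\frac12u^T\Sigma^{-1}u$.
- If $\{\|M-T\|_\infty>\epsilon\}$ is negligible for every $\epsilon>0$, then $M$ satisfies the same LDP.

The next lemma says that the estimates $\sqrt m\,\hat\mu^{(r)}$ have the tails of a common standard Gaussian plus independent Gaussians of variance $\pi/2-1$.

**Lemma 2.** *Fix $R$. Consider a sequence of instances $(X,J,K,t)$ with*

$$t\to\infty,\qquad\lambda:=\sqrt{t/K}\to0,\qquad\ell=o(\lambda),$$

*each with deterministic partitions satisfying (5). Then $M=\sqrt{m/t}\,(\hat\mu^{(1)},\dots,\hat\mu^{(R)})$ satisfies the LDP with speed $t$ and rate*

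$$\mathcal I(u)=\min_{z\in\mathbb R}\Big\{\frac{z^2}2+\frac{\|u-z\mathbf 1\|_2^2}{\pi-2}\Big\}.$$

*Proof.* We apply two classical tools, Lindeberg's replacement method and Gaussian interpolation, to an exponential moment.

Let $h\to0$ so slowly that $\ell/\lambda=o(h^3)$ and $\lambda=o(h^2)$. Put $\psi(u)=\tanh(u/h)$. Then $0\le\psi'\le1/h$, $E\psi(g)^2\to1$, and

$$E\psi'(g)=E[g\psi(g)]\to\alpha:=\sqrt{2/\pi}.$$

For fixed $\theta\in\mathbb R^R$, define

$$T_r=\frac1{K\lambda}\sum_k\psi(S_{r,k}),\qquad F=t\langle\theta,T\rangle=\lambda\sum_{r,k}\theta_r\psi(S_{r,k}).$$

Implicit constants may depend on $R$ and $\theta$.

– **Step I: Reduction to Gaussian samples.** Fix all samples but the $j$-th, and let $F_0$ be the value of $F$ at $X^{(j)}=0$. This sample lies in one block of each partition. Hence $e^F=e^{F_0}(1+\varphi(X^{(j)}/\sqrt J))$, where

$$\varphi(u)=\exp\Big(\lambda\sum_r\theta_r[\psi(s_r+u)-\psi(s_r)]\Big)-1$$

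and the $s_r$ depend only on the other samples. Uniformly in the $s_r$, we have $|\varphi|=O(\lambda)$, and the first three derivatives of $\varphi$ are $O(\lambda h^{-3})$.

By (2), replacing $X^{(j)}$ by an independent standard normal changes $Ee^F$ by a factor $1+O(\lambda\ell h^{-3}/J)$. Replacing all $JK$ samples in turn changes $\log Ee^F$ by $O(K\lambda\ell h^{-3})=o(t)$.

– **Step II: The Gaussian case.** Now the vectors $S_r=(S_{r,k})_k$ are standard Gaussian with cross-covariances $N^{rq}$. For $\tau\in[0,1]$, let $E_\tau$ refer to the Gaussian law with cross-covariances $\tau N^{rq}$. Let $E^*_\tau$ refer to this law reweighted by the density $e^F/E_\tau e^F$. The function $F$ has no mixed second derivatives, so Gaussian integration by parts gives

$$\frac{d}{d\tau}\log E_\tau e^F=t\sum_{r<q}\theta_r\theta_q\,E^*_\tau\Big[\frac1K\psi'(S_r)^TN^{rq}\psi'(S_q)\Big].$$

By (5), the bracket differs from $\overline{\psi'(S_r)}\cdot\overline{\psi'(S_q)}$ by at most $2h^{-2}J^{-1/2}=o(1)$.

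Under $E_\tau$, each $S_r$ has iid. entries. Thus, for fixed $\epsilon>0$, the event $|\overline{\psi'(S_r)}-E\psi'(g)|>\epsilon$ has probability at most $2e^{-2\epsilon^2h^2K}$. The reweighting density is at most $e^{O(\lambda K)}=e^{o(h^2K)}$, so the reweighted probability is eventually at most $2e^{-\epsilon^2h^2K}$. This is $o(h^2)$, because $K\ge\lambda^{-2}\ge h^{-4}$. Since the bracket is bounded by $h^{-2}$, its reweighted expectation tends to $\alpha^2$, uniformly in $\tau$.

At $\tau=0$, independence gives

$$\log E_0e^F=K\sum_r\log Ee^{\lambda\theta_r\psi(g)}=t\big(\tfrac12\|\theta\|_2^2+o(1)\big).$$

Integrating over $\tau$ and using Step I, we obtain for the original samples

$$t^{-1}\log Ee^{t\langle\theta,T\rangle}\to\tfrac12\,\theta^T\big[(1-\alpha^2)I+\alpha^2\mathbf 1\mathbf 1^T\big]\theta .$$

Hence $T/\alpha$ satisfies the LDP with $\Sigma=(\frac\pi2-1)I+\mathbf 1\mathbf 1^T$. The corresponding rate is $\mathcal I$.

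– **Step III: Passing to the medians.** For fixed $r$ and $u\in\mathbb R$, the variables

$$D_k=\operatorname{sign}(S_{r,k}-\lambda u)-\psi(S_{r,k})$$

are iid. and bounded by $2$. Both terms are bounded monotone functions of $S_{r,k}$, so (3) yields

$$ED_k=1-2\Phi(\lambda u)+O(\ell)=-\alpha\lambda u+o(\lambda).$$

Also by (3),

$$ED_k^2\le4P\big(|S_{r,k}|\le\sqrt h+\lambda|u|\big)+(1-\tanh h^{-1/2})^2=o(1).$$

Fix $\epsilon\in(0,\frac13)$ and $U>0$. By Bernstein's inequality and $K\lambda^2=t$, outside a negligible event,

$$\Big|\frac1{K\lambda}\sum_k\operatorname{sign}(S_{r,k}-\lambda u)-(T_r-\alpha u)\Big|\le\epsilon\qquad\text{for all }u\in\epsilon\mathbb Z\cap[-U-1,U+1].$$

A positive sum of signs implies $M_r\ge u$, and a negative one implies $M_r\le u$. If $|T_r/\alpha|\le U$, apply this to a grid point on each side of $T_r/\alpha$ at distance between $2\epsilon$ and $3\epsilon$. As $2\alpha>1$, it follows that $|M_r-T_r/\alpha|\le3\epsilon$.

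By Step II, $\limsup t^{-1}\log P(|T_r/\alpha|>U)\le-U^2/\pi$. Since $U$ is arbitrary, the event $|M_r-T_r/\alpha|>3\epsilon$ is negligible. □

**Theorem 3.** *For every $R\in\mathbb N$ and $\delta>0$, there is $c=c(R,\delta)>0$ such that the conditions $1+K\ell^2\le ct$ and $t\le cK$ imply*

$$e^{-(1+\delta)t}\le P\Big(\hat\mu_R\ge\sqrt{\frac{2v_Rt}m}\Big)\le e^{-(1-\delta)t},\qquad v_R=1+\frac{\pi/2-1}{\lfloor R/2\rfloor+1}.$$

*The same bounds hold for $-\hat\mu_R$.*

*Proof.* If no such $c$ existed, there would be a sequence of counterexamples with $t\to\infty$, $\lambda\to0$, and $\ell=o(\lambda)$. By Lemma 1, failure of (5) is negligible along this sequence. It therefore suffices to show, for every sequence of partitions satisfying (5), that

$$t^{-1}\log P\big(\operatorname{median}M\ge\sqrt{2v_R}\big)\to-1.$$

Put $\varrho=\lfloor R/2\rfloor+1$. Every $d\in\mathbb R^R$ with median $w\ge0$ satisfies $\|d\|_2^2\ge\varrho w^2$. For odd $R$, this holds because $\varrho$ entries are at least $w$. For even $R$, the two central entries contribute at least $2w^2$, and $R/2-1$ further entries are at least $w$. Equality holds if $\varrho$ entries equal $w$ and the others vanish. Consequently, for $w>0$,

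$$\inf_{\operatorname{median}u\ge w}\mathcal I(u)=\min_z\Big\{\frac{z^2}2+\frac{\varrho\,(w-z)_+^2}{\pi-2}\Big\}=\frac{w^2}{2v_R}.$$

By continuity in $w$, the open set $\{\operatorname{median}u>w\}$ has the same infimum. Lemma 2 now gives the limit. The last claim follows from $\ell(-X,J)=\ell(X,J)$. □

**Remark 4.** *We have $v_1\approx1.571$, $v_2=v_3\approx1.285$, and $v_{20}\approx1.052$. In this regime, 20 permutations remove $10/11$ of the excess variance. For the average of the $\hat\mu^{(r)}$, Lemma 2 gives the factor $1+(\pi/2-1)/R$, so averaging 11 estimates is as good as taking the median of 20. For a fixed standardized law with a third moment, (4) shows that Theorem 3 applies whenever $1+K/J\ll t\ll K$.*

## III. Permuted Median-of-Means Algorithm

In this section, the entries of $A$ are iid. copies of a fixed random variable $a$ with $Ea=0$ and $Ea^2=1$. No higher moment is assumed. For comparison, [1] uses four moments, and the $l_2$-bounds for median-of-means thresholding in [14] use more than two.

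For a residual $z$, the $i$-th entry of $a^{(j)}\langle a^{(j)},z\rangle-z$ is distributed as

$$\rho\,aw+(a^2-1)z_i,\qquad\rho^2=\|z\|_2^2-z_i^2.\tag{6}$$

Here $w$ is independent of $a$ and is a linear combination of independent copies of $a$ with a unit coefficient vector. The second term may have infinite variance, but it is harmless once $|z_i|=O(J^{-1/2})$.

**Lemma 5.** *Fix $B>0$ and let $X=aw+\beta(a^2-1)/\sqrt J$. Then $\ell(X,J)\to0$ as $J\to\infty$, uniformly over $|\beta|\le B$ and all such $w$.*

*Proof.* Given $\epsilon\in(0,1)$, split $a$ into a bounded centered part and a centered part of $L_2$-norm at most $\epsilon$. Split $w$ accordingly. This writes $aw$ as a variable of $L_4$-norm at most $C(a,\epsilon)$ plus a variable of $L_2$-norm at most $3\epsilon$. Hence the variables $(aw)^2$ are uniformly integrable, and $\ell(aw,J)\to0$ uniformly by (4).

The second term of $X$ changes a normalized block sum by $\beta J^{-1}\sum_{j\le J}(a_j^2-1)$, which tends to zero in probability. This settles (3).

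For (2), put $Y=aw/\sqrt J$ and $D=\beta(a^2-1)/J$. Since $ED=0$,

$$\begin{aligned}J\,|Ef(Y+D)-Ef(Y)|&=J\,\Big|E\int_0^1\big(f'(Y+\tau D)-f'(0)\big)D\,d\tau\Big|\\&\le B\,E\big[|a^2-1|\min\{2,|Y|+|D|\}\big].\end{aligned}$$

This tends to zero uniformly, because $a^2-1$ is integrable and $E(|Y|+|D|)\le J^{-1/2}+2B/J$. □

The algorithm has two phases. The first adapts the iteration of [1], with growing block sizes, to make the residual flat. The second applies $\hat\mu_R$ to that residual.

The final threshold uses the fact that at most $m$ entries of the residual exceed $m^{-1/2}$ in magnitude. Their estimates obey a bound $\gamma_2$ that is smaller than the bound $\gamma_1$ for all $n$ entries. The entry-wise soft threshold $\operatorname{soft}_\tau(u)=\operatorname{sign}(u)(|u|-\tau)_+$ with $\tau=(\gamma_1-\gamma_2)/2$ balances the two errors.

Given $R$, $\delta$, and $\kappa$, set

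$$H=\log(n/\eta),\quad K=\lceil\kappa H\rceil,\quad J=\lfloor(1-\delta)m/K\rfloor,\quad L=\lceil\log_4J\rceil,$$

$$t_1=\frac{H+\delta^2H}{1-\delta},\qquad t_2=\frac{\log(m/\eta)+\delta^2H}{1-\delta},\qquad\gamma_\nu=\sqrt{\frac{2v_Rt_\nu}{JK}}\quad(\nu=1,2).$$

---

**Algorithm 1** Entry-wise recovery via permuted median-of-means

**Input:** $A\in\mathbb R^{m\times n}$, $y=Ax$, and parameters $R,\delta,\kappa,\eta$.
**Output:** An approximation $\hat x$ of $x$.

1. Set $x^{(0)}=0$.
2. **for** $l=0$ to $L-1$ **do**
   - Take $\lceil3H\rceil$ blocks of $J_l=\lceil2^{11}4^l+\sqrt J\rceil$ unused rows each.
   - Compute the entry-wise median-of-means $\hat\mu$ of the vectors $a^{(j)}(y_j-\langle a^{(j)},x^{(l)}\rangle)$.
   - Set $x^{(l+1)}=x^{(l)}+\operatorname{soft}_{2^{-l-2}}(\hat\mu)$.
3. From $JK$ unused rows, compute the entry-wise estimator $\hat\mu_R$ of the vectors $a^{(j)}(y_j-\langle a^{(j)},x^{(L)}\rangle)$.
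4. **return** $\hat x=x^{(L)}+\operatorname{soft}_{(\gamma_1-\gamma_2)/2}(\hat\mu_R)$.

---

The algorithm needs $O(Rmn)$ arithmetic operations. Its parameters do not depend on the law of $a$.

**Theorem 6.** *Fix $R\in\mathbb N$, $\delta\in(0,\frac15]$, and $\kappa\ge\max\{9000/\delta,\,2/c(R,\delta)\}$. In the regime (1), for all sufficiently large $n$ and every $\|x\|_2\le1$, Algorithm 1 uses at most $m$ rows and fulfills*

$$\|\hat x-x\|_\infty\le(1+4\delta)\sqrt{v_R}\;\gamma_*$$

*with probability at least $1-\eta$.*

*Proof.* Both $H$ and $J$ tend to infinity, and all estimates below are uniform in $x$. Since $4^L\le4J$, the loop uses at most

$$\lceil3H\rceil\big(2^{13}J/3+L(\sqrt J+1)\big)\le9000HJ\le\delta m$$

rows. The last phase uses at most $(1-\delta)m$.

We use the following bound twice. If each of $K'$ independent variables leaves an interval with probability at most $1/16$, then their median leaves it with probability at most $2^{K'}16^{-K'/2}=2^{-K'}$.

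– **Step I: The loop.** Put $z^{(l)}=x-x^{(l)}$. We show by induction that, outside an event of probability $o(\eta)$,

$$|z_i^{(l)}|\le\min\{|x_i|,2^{-l}\}\qquad\text{for all }i\in[n],\ l\le L.\tag{7}$$

This holds for $l=0$. Assume it for some $l<L$ and condition on the earlier rows.

By (6), the error of a block mean is a sum of two terms. The first has variance at most $1/J_l$, so its magnitude exceeds $2^{-l-3}$ with probability at most $1/32$. The second does so with probability $o(1)$, by the law of large numbers and $J_l\ge\sqrt J$. Therefore $\|\hat\mu-z^{(l)}\|_\infty\le2^{-l-2}$, except with probability $n2^{-3H}\le\eta^2/n$.

On this event, each thresholded entry lies between $0$ and $z_i^{(l)}$, and within $2^{-l-1}$ of $z_i^{(l)}$. This proves (7) for $l+1$. The total failure probability is at most $L\eta^2/n=o(\eta)$.

– **Step II: The permuted estimate.** Condition on $z=z^{(L)}$ satisfying (7), so that $\|z\|_2\le1$ and $\|z\|_\infty\le J^{-1/2}$. We claim that

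$$P\big(|(\hat\mu_R)_i-z_i|>\gamma_\nu\big)\le2e^{-(1-\delta)t_\nu}\qquad(i\in[n],\ \nu=1,2).\tag{8}$$

Note that $\delta^2H\le t_2\le t_1\le2H$. Let $\rho$ be as in (6), and put $\rho_0=\delta/(12\sqrt\kappa)$.

Suppose first that $\rho\ge\rho_0$. After division by $\rho$, the variable (6) is covered by Lemma 5 with $B=1/\rho_0$. Thus $1+K\ell^2=o(H)$, while $t_\nu\le c(R,\delta)K$ by the choice of $\kappa$. Since $\rho\le1$, Theorem 3 gives (8).

Suppose now that $\rho<\rho_0$. By Chebyshev's inequality and the law of large numbers, a normalized block sum of (6) exceeds $12\rho_0$ in magnitude with probability at most $1/36+o(1)$. Moreover, $12\rho_0\le\sqrt J\gamma_\nu$. The left side of (8) is therefore at most $R2^{-K}\le e^{-t_\nu}$.

– **Step III: Thresholding.** The set $\Omega=\{i:|z_i|>m^{-1/2}\}$ has at most $m$ elements. By (8), the errors of $\hat\mu_R$ are at most $\gamma_1$ on $[n]$ and at most $\gamma_2$ on $\Omega$, except with probability $4\eta e^{-\delta^2H}=o(\eta)$.

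For $i\in\Omega$, the error after thresholding is at most $\gamma_2+(\gamma_1-\gamma_2)/2$. For $i\notin\Omega$, the thresholded value has magnitude at most $(\gamma_1+\gamma_2)/2+m^{-1/2}$. Hence

$$\|\hat x-x\|_\infty\le\frac{\gamma_1+\gamma_2}2+\frac2{\sqrt m}\le(1+o(1))\,\frac{1+2\delta}{1-\delta}\,\sqrt{v_R}\,\gamma_* .$$

Finally, $(1+2\delta)/(1-\delta)<1+4\delta$. □

**Remark 7.** *The bound extends to compressible signals. Suppose that $\|x\|_\infty\le2^D$ for an integer $D\ge0$, and that $x$ is within $l_2$-distance one of an $s$-sparse vector. Start the loop from zero at $l=-D$, with $J_l=\lceil2^{11}(4^l+s)+\sqrt J\rceil$. Since (7) gives $\|z^{(l)}\|_2^2\le1+s4^{-l}$, Step I carries over. If $(s+\sqrt J)(D+\log J)=o(J)$, this costs $o(m)$ further rows and yields $\|z\|_2\le1+o(1)$. Steps II and III then change only by factors $1+o(1)$.*

## IV. Optimality Analysis

We now show that $\gamma_*$ cannot be improved, even if the matrix is designed freely and computation is unlimited.

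As in [15], [9], the hard signal consists of spikes plus a dense Gaussian vector. For $k$ spikes observed directly in independent standard Gaussian noise, the threshold for exact support recovery is $\sqrt{2\log(n-k)}+\sqrt{2\log k}$, see [16]. Here the noise is correlated, since there are only $m$ observations. We handle this by a change of measure that removes one spike, together with the fact that the columns of a matrix with orthonormal rows form a tight frame.

**Theorem 8.** *In the regime (1), $\gamma_{\rm opt}(m,n,\eta)\ge(1-o(1))\,\gamma_*$.*

*Proof.* Fix $\delta\in(0,\frac15)$. Suppose that, along a subsequence, some method achieves the error $(1-5\delta)\gamma_*$ with probability at least $1-\eta$ for each signal in the unit ball. Constants $C$ may depend on $\delta$. Put

$$u=\sqrt{2\log(n/\eta)},\qquad w=\sqrt{2\log(m/\eta)},\qquad b=(w-\delta u)_+,$$

$$r=1+\delta,\qquad h=\frac{b+(1-\delta)u}r,\qquad Q=1-\Phi(b),\qquad p=\frac{24\eta}{\delta nQ}.$$

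Then $\gamma_*=(u+w)/(2\sqrt m)$, $h\le2u$, and $(1-\delta)h\ge(1-4\delta)(u+w)$. The standard lower bound on the Gaussian tail gives

$$p\le Cu\,e^{(b^2-u^2)/2}.\tag{9}$$

If $b=0$, then $np=48\eta/\delta$. If $b>0$, then $b^2\le w^2-\delta^2u^2$, so $np\le Cu\,me^{-\delta^2u^2/2}$. In both cases $np=o(m)$.

– **Step I: The hard signal.** Let $S$ contain each $i\in[n]$ independently with probability $p$. Let $G\sim\mathcal N(0,I_n)$ be independent of $S$, and set

$$x=(1-\delta)\Big(\frac h{\sqrt m}\mathbf 1_S+\frac G{\sqrt n}\Big).$$

For $k=\lfloor\delta^2m/(16u^2)\rfloor\to\infty$, we have $P(|S|\ge k)\le(enp/k)^k=o(\eta)$. Indeed, the base is $o(\eta)$ if $b=0$, and it is eventually at most $e^{-\delta^2u^2/4}$ if $b>0$. Furthermore,

$$P\big(\|G\|_2>(1+\tfrac\delta2)\sqrt n\big)+P(\|G\|_\infty>2u)\le e^{-\delta^2n/8}+2ne^{-2u^2}=o(\eta).$$

Outside these events, $\|x\|_2\le(1-\delta)(1+\delta)\le1$, and the dense part of $x$ has entries of size at most $2u/\sqrt n=o(\gamma_*)$.

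Let $\hat S$ be the set of indices at which $\hat x$ exceeds half the spike height $(1-\delta)h/\sqrt m$. Half this height is at least $(1-4\delta)\gamma_*$. So, for large $n$,

$$P(\hat S\ne S)\le\tfrac54\eta.\tag{10}$$

The law of $x$ does not depend on $A$. By averaging, we may fix $A$ and the randomness of the decoder such that (10) still holds.

– **Step II: Normalizing the columns.** We may assume that $A$ has orthonormal rows, by passing to an orthonormal basis of an $m$-dimensional space containing its rows. With $c_i=\sqrt{n/m}\,Ae_i$, the set $\hat S$ is then a function of

$$Y=h\sum_{i\in S}c_i+\xi,$$

where $\xi=AG$ is standard Gaussian. The Gram matrix of the $c_i$ has trace $n$ and operator norm $n/m$. In particular, the set $V=\{i:\|c_i\|_2\le r\}$ has at least $n(1-r^{-2})\ge\delta n/2$ elements.

For each $i\in V$, append a new coordinate in which $c_i$ equals $(r^2-\|c_i\|_2^2)^{1/2}$, all other columns vanish, and $\xi$ has an independent standard normal entry. The set $\hat S$ remains a function of the extended $Y$, and now $\|c_i\|_2=r$ for $i\in V$. The variables

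$$Z_i=-\langle c_i,\xi\rangle/r,\qquad i\in V,$$

are standard normal and independent of $S$. Their correlation matrix $\Gamma$ satisfies $\|\Gamma\|\le n/m+1\le2n/m$.

– **Step III: Some spike is weakened by the noise.** Let $f=\mathbf 1_{[b,\infty)}$ and $N=\sum_{i\in S\cap V}f(Z_i)$. Then $EN=p|V|Q\ge12\eta$.

Let $f_d$ be the coefficients of $f$ in the orthonormal Hermite basis. Mehler's formula gives

$$\operatorname{Var}\sum_{i\in V}f(Z_i)=\sum_{d\ge1}f_d^2\sum_{i,j}\Gamma_{ij}^d\le Q\,|V|\,\|\Gamma\|.$$

Here the inner sum is at most $|V|\|\Gamma\|$ for $d=1$, and at most $\operatorname{tr}\Gamma^2\le|V|\|\Gamma\|$ for $d\ge2$. Conditioning on the $Z_i$ therefore yields

$$\operatorname{Var}N\le EN+p^2Q|V|\,\frac{2n}m\le2EN,$$

since $np=o(m)$. By the Cauchy–Schwarz inequality and $\eta\le\frac12$,

$$P(N>0)\ge\frac{EN}{EN+2}\ge\frac32\eta.$$

Together with (10), this gives

$$P(N>0,\ \hat S=S)\ge\eta/4.\tag{11}$$

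– **Step IV: Removing one spike.** For $i\in S$, the density of $Y$ given the support $S\setminus\{i\}$, divided by its density given $S$, equals

$$\Lambda_i=\exp\big(-h\langle c_i,\xi\rangle-h^2\|c_i\|_2^2/2\big).$$

The prior probabilities of these two supports have the ratio $(1-p)/p$. Hence

$$P\big(i\notin S,\ \hat S=S\cup\{i\}\big)=\frac{1-p}p\,E\big[\Lambda_i\mathbf 1\{i\in S,\ \hat S=S\}\big].$$

The events on the left are disjoint for different $i$, and each implies $\hat S\ne S$. If $N>0$, then some $i\in S$ satisfies

$$\Lambda_i\ge e^{hrb-(hr)^2/2}=e^{(b^2-(1-\delta)^2u^2)/2}.$$

Summing over $i$ and using (9), (10), and (11), we obtain

$$\frac54\eta\ \ge\ \frac{1-p}p\cdot\frac\eta4\cdot e^{(b^2-(1-\delta)^2u^2)/2}\ \ge\ \eta\,\frac{e^{\delta u^2/2}}{Cu}.$$

This is impossible as $u\to\infty$. □

**Corollary 9.** *In the regime (1),*

$$\gamma_{\rm opt}(m,n,\eta)=(1+o(1))\,\frac{\sqrt{\log(n/\eta)}+\sqrt{\log(m/\eta)}}{\sqrt{2m}}.$$

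*The same formula holds if $A$ is required to have iid. entries from any fixed centered law of finite, positive variance.*

*Proof.* Rescale the entries to variance one. Combine Theorems 6 and 8, and let $\delta\to0$ and $R\to\infty$ after $n\to\infty$. □

## V. Conclusion

Permuting the measurements improves the median-of-means by a factor that can be computed exactly, and the remaining loss is of order $1/R$. Combined with a greedy first phase and a soft threshold, a constant number of permutations comes arbitrarily close to the optimal entry-wise error.

For this task, heavy tails thus cost nothing to leading order. Any fixed centered law of finite, positive variance is as good as the best designed non-adaptive measurements. The number of measurements needed for accuracy $\gamma$ lies asymptotically between $\frac12$ and $2$ times $\gamma^{-2}\log(n/\eta)$, depending on $\log(m/\eta)/\log(n/\eta)$. The corresponding factor in [1] is $4e^2\sigma^2$.

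The results are asymptotic and concern real signals. Theorem 3 requires $K$ to be a large multiple of $t$, so it does not quantify the gain for small block numbers such as $K=7$ in the experiments of [1]. For fixed $R$, the factor $v_R$ is proved exact for the scalar estimator, while Theorem 6 is an upper bound for the algorithm.
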